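# On the Critical Scaling Law for Compressive Sensing and the Error of $\ell_1$ Minimization at its Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** With Gaussian measurements, $\ell_1$ minimization passes from failure to exact recovery of a sparse signal in $\mathbb R^n$ within a window of order $\sqrt n$ measurements. The probability of success in this window is known. In this paper we determine the stability and the recovery error inside the window, down to the resolution of one measurement. Seen from the first measurement at which recovery succeeds, the rescaled robustness parameter converges to a stationary renewal process with $\chi^2_1$ gaps. The error has asymptotically a single direction, and its size solves a scalar equation driven by this process. If the amplitude density vanishes to order $t$ at the origin, the error has critical exponent $1/(t+1)$ in the number of missing measurements and $2/(t+3)$ in the noise level. We find its limit law both across the window and a fixed number of measurements from success. For $\pm1$ signals, one measurement takes the normalized squared error from about $1/(2\log n)$ to zero.

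## I. Introduction

A $k$-sparse vector $x\in\mathbb R^n$ can be recovered from $m<n$ linear measurements by finding the consistent vector of least $\ell_1$ norm. For Gaussian measurements and $k/n\to\mu$, this succeeds with high probability above a deterministic number $\bar m=\delta n$ of measurements and fails below it. The relation between $\delta$ and $\mu$ is the weak threshold of Donoho and Tanner [2], [3].

Xu and Tang [1] asked how recovery deteriorates near this threshold. They showed that a relative back-off $\varpi$ in sparsity gives a robustness parameter $C\ge1/\sqrt{1-\varpi}$. They then bounded the error slightly beyond the threshold in terms of the order $t$ to which the amplitude density vanishes at zero. These bounds underlie their analysis of reweighted $\ell_1$ minimization; see also [4]. The bounds are one-sided, and $n$ tends to infinity before the threshold is approached.

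Two theories have since been developed. Conic geometry shows that the transition has width $O(\sqrt n)$ [5], [6] and that the success probability has a Gaussian profile [7]. The location of the transition is now known for many structured matrices as well [8]. These results do not give the error when recovery fails. State evolution and Gaussian comparison give deterministic formulas for the error [9]–[12], with finite-sample versions in [13], [14], and the effect of small amplitudes on such formulas is studied in [15]. Inside the window, however, the error stays random in the limit, so no deterministic formula can describe it.

In this paper we describe the critical regime. Reveal the measurements one at a time, and let $m^*$ be the first number for which noiseless recovery succeeds. We prove the following.

1. Near $m^*$, each measurement adds an asymptotically independent $\chi_1^2$ increment to the rescaled robustness parameter (Theorem 1).
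2. For arbitrary amplitudes, under a conditioning assumption on a scalar equation, state evolution has relative error $o(1)$ once $\bar m$ is replaced by $m^*$. This holds for $1\ll|m-m^*|\ll n$, and so far below the width of the window (Theorem 2).
3. The error has explicit critical exponents and an explicit limit law in the window (Theorem 3).
4. At bounded distance from $m^*$, a different limit law holds, governed by the Poisson process of the smallest amplitudes (Theorem 4).

To our knowledge, no limit law for the error was previously known at either scale.

The difficulty is that one measurement changes the relevant linear program by $O(1)$, while its value fluctuates by $\sqrt n$. For smooth, strongly convex programs, such changes are computed by leave-one-out expansions [17]. A linear program has no Hessian to expand around. We show instead that a support function with a stable maximizer is locally round near a Gaussian vector. The proof uses the Hermite expansion of the gradient, a device familiar from Chatterjee's work on chaos [18]. We then apply Gordon's inequality [19], in the convex form of [11], [12], only to the perturbation. The sequential measurement model appears in [16].

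Sections II and III give the definitions and the model. Section IV proves the scaling law. Sections V–VII apply it to the recovery error.

## II. Basic Definitions

We write $\|\cdot\|$ for the Euclidean norm, $\Rightarrow$ for convergence in law, and $Z$ for a standard normal variable. "With high probability" (w.h.p.) means with probability tending to one. The symbol $\epsilon_n$ denotes a deterministic sequence tending to zero, which may change between occurrences.

Fix $\mu\in(0,1)$ and put $k=\lfloor\mu n\rfloor$,
$$\delta=\min_{a\ge0}\{\mu(1+a^2)+(1-\mu)\mathbb E(|Z|-a)_+^2\},\qquad \bar m=\delta n .$$
Then $\mu<\delta<1$, and $\mu$ is the weak threshold at $\delta$. The minimizer $\alpha>0$ satisfies $\mu\alpha=(1-\mu)\mathbb E(|Z|-\alpha)_+$. Define
$$\eta(v)=\operatorname{sign}(v)(|v|-\alpha)_+,\qquad \varsigma^2=\mu(2+4\alpha^2)+(1-\mu)\operatorname{Var}\big(\eta(Z)^2\big)-2\delta,$$
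$$H(v)=\max_{0\le\lambda\le2}(2\alpha\lambda v-\alpha^2\lambda^2)=v_+^2-(v-2\alpha)_+^2,\qquad \bar H(v)=\mathbb EH(\alpha+Z-v),$$
$$\psi(v)=\bar H(v)-v\bar H'(v)=\int_v^\infty2s\,\mathbb P(|s+Z|\le\alpha)\,ds .$$
Equivalently, $\psi(v)=1+\alpha^2-\mathbb E(\eta(v+Z)-v)^2$. The derivative of $\tau\bar H(a/\tau)$ in $\tau$ is $\psi(a/\tau)$. For every $r\in(0,1)$ there are $c_1,c_2>0$ such that, for $v\ge0$,
$$c_1e^{-v^2/2}\le\bar H(v)\le\psi(v),\qquad \mathbb EH(\alpha+Z-v)^l\le c_2e^{-rv^2/2}\quad(l=1,2).\tag{1}$$

**Definition 1.** A random vector $\Upsilon$ is *negligible* if w.h.p. $|\Upsilon_i|\le\epsilon_n\Theta_i$ for all $i$, where $\mathbb Ee^{\Theta_i^2}\le2$. No independence is assumed.

We use four known facts. In them, $G,g,g'$ have independent standard normal entries.

**(F1)** [12], [19]. For compact index sets, linear maps $P,P'$, continuous $f$ and real $s$,
$$\mathbb P\Big\{\min_x\max_y\,\langle Px,GP'y\rangle+f(x,y)<s\Big\}\le2\,\mathbb P\Big\{\min_x\max_y\,\|Px\|\langle g,P'y\rangle+\|P'y\|\langle g',Px\rangle+f(x,y)\le s\Big\}.$$

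**(F2)** [19]. If $G$ has $m$ rows and $\mathcal T$ is a subset of the unit sphere, then $\inf_{\mathcal T}\|Gw\|\ge\sqrt m-\mathbb E\sup_{\mathcal T}\langle g,w\rangle-O_P(1)$.

**(F3)** [5], [6]. Let $\mathcal C\subset\mathbb R^n$ be a closed convex cone that is not a subspace. There is a random integer $N$ such that the squared norm of the projection of $g$ onto $\mathcal C$ has the mixture law $\chi^2_N$. If $G$ has $m<n$ rows, then
$$\mathbb P(N>m)\le\mathbb P(\mathcal C\cap\ker G\ne\{0\})\le\mathbb P(N\ge m).$$

**(F4)** [20]. Suppose both dimensions of $G$ are of order $n$ and their ratio is bounded away from one. Then w.h.p. all singular values are of order $\sqrt n$, and $\|u\|=O(n^{-1/2})\|u\|_1$ uniformly on $\ker G$.

## III. Signal Model and Problem Description

The signal $x$ has support $K$ of size $k$ and amplitudes $a_i=|x_i|$, $i\in K$. The $n\times n$ matrix $A$ and the vector $e\in\mathbb R^n$ have independent standard normal entries, independent of $x$. A subscript $[m]$ selects the first $m$ rows. For a noise level $\sigma\ge0$, let $\hat x^{(m)}$ be any solution of
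$$\min\|z\|_1\quad\text{subject to}\quad A_{[m]}z=A_{[m]}x+\sigma e_{[m]},$$
and put $\operatorname{err}_m=\|\hat x^{(m)}-x\|/\sqrt{\delta n}$. Both $x$ and $\sigma$ may depend on $n$. By changing column signs, we assume $x_K>0$.

Define $C_m$ and $X_m$ by
$$\alpha kC_m=\min\{\|w_{\overline K}\|_1:\ A_{[m]}w=0,\ \mathbf 1^Tw_K=-\alpha k\},\qquad X_m=2\alpha^2k\log C_m,\tag{2}$$
and let $w^{(m)}$ be a minimizer. The number $C_m$ is the largest $C$ for which the robustness condition of [1],
$$\|x_K+w_K\|_1+\|w_{\overline K}\|_1/C\ge\|x_K\|_1\quad\text{for all }w\in\ker A_{[m]},$$
holds. It is nondecreasing in $m$ and does not depend on the amplitudes. Almost surely, noiseless recovery succeeds exactly when $C_m>1$. Thus
$$m^*=\min\{m:X_m>0\}.$$

We will work in the following coordinates. Let the columns of $E\in\mathbb R^{k\times(k-1)}$ be an orthonormal basis of $\mathbf 1^\perp$. With $A_K$ and $A_{\overline K}$ denoting column submatrices, put
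$$c=A_K\mathbf 1/\sqrt k,\qquad F=A_KE,\qquad W=A_{\overline K}.$$
These are independent and standard Gaussian. A vector normalized as in (2) has $w_K=-\alpha\mathbf 1+E\zeta$ and $w_{\overline K}=u$, and then $Aw=F\zeta+Wu-\alpha\sqrt k\,c$. Hence
$$\alpha kC_m=\mathcal V_m(\alpha\sqrt k\,c),\qquad \mathcal V_m(d)=\min\{\|u\|_1:(F\zeta+Wu)_{[m]}=d_{[m]}\}.\tag{3}$$

## IV. The Scaling Law at the Resolution of One Measurement

Let $\cdots<\Lambda_{-1}<0<\Lambda_0<\Lambda_1<\cdots$ be the stationary renewal process with $\chi_1^2$ gaps. Explicitly, $\Lambda_0-\Lambda_{-1}$ has the size-biased law $\chi_3^2$, the origin is uniform in this gap, and the other gaps are independent $\chi_1^2$ variables.

**Theorem 1 (Scaling Law).**

(a) *The finite-dimensional distributions of $(X_{m^*+j})_{j\in\mathbb Z}$ converge to those of $(\Lambda_j)_{j\in\mathbb Z}$.*

(b) *If $j$ is deterministic, $|j|\to\infty$ and $j=o(n)$, then $X_{m^*+j}/j\to1$ in probability.*

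At the first success, the stability factor $2C/(C-1)$ of [1], divided by $k$, therefore converges in law to $4\alpha^2/\Lambda_0$. After $j$ further measurements, with $1\ll j\ll n$, the factor is asymptotic to $4\alpha^2k/j$.

In Subsections A–C, the index $m=\bar m+o(n)$ is deterministic.

### A. Estimates to leading order

The first lemma is a form of the central limit theorem of [7].

**Lemma 1.** *We have $C_m\to1$ in probability. If $m=\bar m+O(\sqrt n)$, then $(X_m-m+\bar m)/\sqrt n\Rightarrow N(0,\varsigma^2)$. In particular, $m^*=\bar m+O_P(\sqrt n)$.*

*Proof.* Almost surely, $C_m\le s$ if and only if the kernel meets the cone $\{s\mathbf 1^Tw_K+\|w_{\overline K}\|_1\le0\}$ nontrivially. The squared norm of the projection of $g$ onto this cone is its squared distance to the polar cone, namely
$$\min_{a\ge0}\ \sum_{i\in K}(g_i-sa)^2+\sum_{i\notin K}(|g_i|-a)_+^2 .$$
For fixed $s$, this quantity divided by $n$ converges to a strictly increasing function of $s$ that equals $\delta$ at $s=1$. Now (F3) gives the first claim.

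Take $s=\exp(y\sqrt n/(2\alpha^2k))$. The function of $a$ is strongly convex with modulus of order $n$, and its derivative at $\alpha$ is $O_P(\sqrt n)$. Its minimum thus differs from its value at $\alpha$ by $O_P(1)$. The ordinary central limit theorem gives
$$(\chi_N^2-\bar m)/\sqrt n\Rightarrow N(y,\varsigma^2+2\delta).$$
Since $N/n\to\delta$, the conditional law of $(\chi_N^2-N)/\sqrt n$ given $N$ tends to $N(0,2\delta)$. Dividing characteristic functions gives $(N-\bar m)/\sqrt n\Rightarrow N(y,\varsigma^2)$. Apply (F3) again. ∎

**Lemma 2.** *For any $\epsilon_n\to0$, the convex sets*
$$\mathcal P=\{w:\mathbf 1^Tw_K=-\alpha k,\ \|w_{\overline K}\|_1\le(1+\epsilon_n)\alpha k,\ \|A_{[m]}w\|\le\epsilon_nn\},$$
$$\mathcal Q=\{v\in\operatorname{row}A_{[m]}:\ \|v_K-\mathbf 1\|_\infty\le\epsilon_n,\ \|v_{\overline K}\|_\infty\le1\}$$
*have diameter $o_P(\sqrt n)$. Uniformly on $\mathcal P$, $\|w\|^2=\delta n+o_P(n)$ and $\|w_K\|^2=(1+\alpha^2)k+o_P(n)$.*

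*Proof.* Put $\pi=(g_K-\alpha\mathbf 1,\eta(g_{\overline K}))$ and $\pi'=g-\pi$. Up to errors $o_P(n)$,
$$\|\pi\|^2=\delta n,\quad\|\pi_K\|^2=(1+\alpha^2)k,\quad\|\pi_{\overline K}\|_1=-\mathbf 1^T\pi_K=\alpha k,\quad\|\pi'\|^2=(1-\delta)n .$$
Fix $\epsilon>0$. Consider the vectors $w$ that satisfy the first two conditions defining $\mathcal P$ and miss one of the claimed squared norms by at least $\epsilon n$. Let $\mathcal T$ be their set of directions.

These vectors have $\|w\|\ge\alpha\sqrt k$ and $\langle\pi',w\rangle\le\epsilon_n\alpha^2k$. The normalization determines $w$ from its direction, so w.h.p. the distance from $\pi/\|\pi\|$ to $\mathcal T$ is bounded below. Hence $\mathbb E\sup_{\mathcal T}\langle g,\cdot\rangle\le(1-\epsilon')\sqrt{\delta n}$ for some $\epsilon'>0$. By (F2), w.h.p. none of these vectors belongs to $\mathcal P$.

The row space is distributed as the kernel of a Gaussian matrix with $n-m$ rows. Vectors satisfying the two inequalities defining $\mathcal Q$ have $\langle\pi,v\rangle\le o_P(n)$, uniformly. The same argument with $\pi$ and $\pi'$ exchanged gives $\|v\|^2=(1-\delta)n/\alpha^2+o_P(n)$ on $\mathcal Q$.

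The diameter bounds follow from the parallelogram identity applied to two points and their midpoint. ∎

### B. Local roundness

The next lemma turns this qualitative stability into a second-order expansion.

**Lemma 3.** *Let $U$ be the support function of a compact convex subset of the centered ball of radius $\ell$. Let $b,g$ be independent standard Gaussian vectors, let $0<\beta\le1$, and put $\Omega^2=\mathbb E\|\nabla U(b+\beta g)-\nabla U(b)\|^2$. Then*
$$\Big\|U(b+\beta g)-\sqrt{1+\beta^2}\,U(b)-\beta\langle g,\nabla U(b)\rangle\Big\|_{L^2}\le2\beta\Omega+\beta^2\ell .$$

*Proof.* By the Gaussian Poincaré inequality in $g$, the expression is within $\beta\Omega$ in $L^2$ of its conditional mean given $b$.

Put $r=(1+\beta^2)^{-1/2}$, and let $U=\sum_jU_j$ be the Hermite decomposition. By homogeneity, the conditional mean is $r^{-1}\sum_j(r^j-1)U_j(b)$. Since $\nabla U$ is homogeneous of degree zero,
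$$\sum_{j\ge1}j\|U_j\|_{L^2}^2\le\ell^2,\qquad 2\sum_{j\ge1}j(1-r^{j-1})\|U_j\|_{L^2}^2=\Omega^2 .$$
Now use $(1-r^j)^2\le j(1-r)\,[(1-r)+(1-r^{j-1})]$ and $1-r\le\beta^2/2$. The conditional mean has norm at most $\beta^2\ell+\beta\Omega$. ∎

Put $d=\alpha\sqrt k\,c$ and $p=m-k+1$. Choose an orthonormal basis $Q\in\mathbb R^{m\times p}$ of the orthogonal complement of the range of $F_{[m]}$, depending only on $(F,c)$, with first vector along the projection of $d_{[m]}$. Eliminating $\zeta$ from (3) leaves the feasible set
$$\mathcal A=\{u:\langle b,u\rangle=\rho,\ Bu=0\},\qquad \rho=\|Q^Td_{[m]}\|=(1+o_P(1))\alpha\sqrt{kp}.$$
Here $b^T$ is the first row and $B$ the remaining rows of the standard Gaussian matrix $Q^TW_{[m]}$.

Let $u^*$ minimize $\|u\|_1$ on $\mathcal A$. It is almost surely unique, and $V=\|u^*\|_1=\alpha kC_m$. Define
$$S(z)=\sup_{u\in\mathcal A}\{\langle z,u-u^*\rangle-\|u\|_1+V\}.$$

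**Lemma 4.** *Let $1\le R=o(n)$ and fix $M$. Uniformly over $\|z\|^2\le MR$, the maximizers defining $S(z)$ are within $o_P(\sqrt n)$ of $u^*$. For an independent standard Gaussian $g$, uniformly over $0\le\beta\le\sqrt{MR/n}$,*
$$S(\beta g)=\tfrac12\alpha p\beta^2+o_P(R).$$

*Proof.* Let $\mathcal K=\{u\in\ker B:\|u\|_1\le1\}$, with support function $U$. By (F4), w.h.p. its radius is $O(n^{-1/2})$. Thus $|\langle z,u\rangle|\le\epsilon_n\|u\|_1$ on $\ker B$. Since $S\ge0$, every maximizer has $\|u\|_1=(1+o(1))V$. Lemmas 1 and 2 give the first claim.

We have $U(b)=\rho/V$, which converges in probability to a positive constant, and $\nabla U(b)=u^*/V$. For deterministic $\beta\to0$, the maximizer of $\langle b+\beta g,\cdot\rangle$ on $\mathcal K$ maximizes $\langle b,\cdot\rangle$ up to $o_P(1)$. Rescaling it into $\mathcal A$ and using Lemma 2 gives
$$\|\nabla U(b+\beta g)-\nabla U(b)\|=o_P(n^{-1/2}).$$
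Apply Lemma 3 conditionally on $B$. The radius bound and bounded convergence give $\Omega=o_P(n^{-1/2})$. Therefore
$$\mathcal R(\beta):=\max_{\hat u\in\mathcal K}\langle b+\beta g,\hat u-u^*/V\rangle=\tfrac12U(b)\beta^2+o_P(R/n)$$
whenever $\beta^2=O(R/n)$. The function $\mathcal R$ is convex, nonnegative and zero at zero. It is thus nondecreasing, which makes the estimate uniform.

Put $s=1-\langle z,u^*\rangle/V=1+o_P(1)$. Direct substitution shows that, for $u\in\mathcal A$,
$$\langle z,u-u^*\rangle-\|u\|_1+V=\frac{s\|u\|_1}{U(b)}\Big\langle b+\frac{U(b)}s z,\ \frac u{\|u\|_1}-\frac{u^*}V\Big\rangle .$$
The maximizers of the left side and of the inner product on the right both have $\|u\|_1=(1+o_P(1))V$. Hence
$$S(\beta g)=(1+o_P(1))\frac V{U(b)}\,\mathcal R\big(U(b)\beta/s\big).$$
Finally, $VU(b)^2=\rho^2/V=(1+o_P(1))\alpha p$. ∎

### C. Response of the linear program

We need two perturbations of (3). In both, $F_{[m]}^+$ denotes the pseudoinverse and $L$ has $n$ columns.

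* **New rows.** Let $q=o(n)$, and let $F'$ consist of rows $m+1,\dots,m+q$ of $F$. Put $L=m^{-1/2}[-F'F_{[m]}^+\ \ I_q\ \ 0]$, $\mathcal I=\mathbb R$ and $h(v)=v^2$. For $u\in\mathcal A$, the vector $\sqrt m\,L(Wu-d)$ lists the next $q$ entries of $Aw$.
* **Support entries.** Let $q=k$. Put $L=[EF_{[m]}^+\ \ 0]$, $\mathcal I=[0,2]$ and $h=H$. For $u\in\mathcal A$, we have $L(Wu-d)=-E\zeta$.

In each case $h(v)=\max_{\lambda\in\mathcal I}(2\alpha\lambda v-\alpha^2\lambda^2)$. For deterministic $y\in\mathbb R^q$, set $\xi=L(Wu^*-d)$ and
$$\Delta=\min_{u\in\mathcal A}\sup_{\lambda\in\mathcal I^q}\{\|u\|_1-V+\langle\lambda,y+L(Wu-d)\rangle\},\qquad \Sigma(\Upsilon)=\sum_ih(y_i+\xi_i+\Upsilon_i).$$

**Lemma 5.** *Let $1\le R=o(n)$.*

(a) *If $\Sigma(0)=O_P(R)$ and $\Sigma(\Upsilon)=\Sigma(0)+o_P(R)$ for every negligible $\Upsilon$, then $2\alpha\Delta=\Sigma(0)+o_P(R)$.*

(b) *If $\Sigma(\Upsilon)/R\to\infty$ in probability for every negligible $\Upsilon$, then $\Delta/R\to\infty$ in probability.*

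*Proof.* Fix $M$. We first show that w.h.p.
$$\big|p\|L^T\lambda\|^2-\|\lambda\|^2\big|\le\epsilon_n(R+\|\lambda\|_1)\quad\text{whenever }\|\lambda\|^2\le MR.\tag{4}$$
For a fixed unit vector $\lambda$, the law of $p\|L^T\lambda\|^2$ in the two cases is that of
$$\frac pm\Big(1+\frac{\chi^2_{k-1}}{\chi^2_{p+1}}\Big)\qquad\text{and}\qquad\frac{p\|E^T\lambda\|^2}{\chi^2_{p+1}} .$$
Put $s=\lceil\sqrt{Rn}\rceil=o(n)$. If $\lambda$ is $s$-sparse, then $1-s/k\le\|E^T\lambda\|^2\le1$. In both cases a fixed deviation from one thus has probability exponentially small in $n$. A union bound over nets of total size $e^{o(n)}$ shows that $p\|L^T\lambda\|^2=1+o_P(1)$ uniformly over $s$-sparse unit vectors. By (F4), w.h.p. $\|L\|=O(n^{-1/2})$. Removing the $s$ largest entries of a general $\lambda$ leaves norm at most $\|\lambda\|_1/\sqrt s$. Since $R/s\to0$, (4) follows.

By linear programming duality,
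$$\Delta=\sup_{\lambda\in\mathcal I^q}\Gamma(\lambda),\qquad\Gamma(\lambda)=\langle\lambda,y+\xi\rangle-S(-W^TL^T\lambda).$$
The function $\Gamma$ is concave and $\Gamma(0)=0$. On the ball $\|\lambda\|^2\le MR$, Lemma 4 allows us w.h.p. to restrict $v=u-u^*$ to the compact convex set
$$\mathcal D=\{v\in\mathcal A-u^*:\|v\|\le\epsilon_n\sqrt n\}.$$

Let $\nu=u^*/\|u^*\|$ and $\Pi=I-\nu\nu^T$. Condition on $F$, $c$, $Q^TW_{[m]}$ and $LW\nu$. This fixes $u^*$, $\mathcal D$ and $\xi$. The rows of $L$ are orthogonal to the columns of $Q$, padded with zeros. Hence $LW\Pi$ has the conditional law of $LG\Pi$ for a fresh Gaussian matrix $G$. On the ball, $\Gamma(\lambda)$ is the minimum over $\mathcal D$ of
$$\|u^*+v\|_1-V+\langle\lambda,y+\xi\rangle+\langle\nu,v\rangle\langle\lambda,LW\nu\rangle+\langle L^T\lambda,G\Pi v\rangle .$$

Let $\Gamma^{\rm aux}$ be the same minimum with the last term replaced by
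$$-\|L^T\lambda\|\langle g,\Pi v\rangle+\|\Pi v\|\langle\lambda,Lg'\rangle .$$
By (F1), high-probability upper bounds for the maximum of $\Gamma^{\rm aux}$ over a compact subset of the ball pass to $\Gamma$. Over a compact convex subset, lower bounds pass as well. To see this, exchange maximum and minimum in the original problem, apply (F1), and use $\min\max\ge\max\min$ in the auxiliary problem.

Replacing $\langle g,\Pi v\rangle$ by $\langle g,v\rangle$ costs $o_P(\sqrt R)$. Lemma 4 and (4) now give, uniformly on the ball,
$$\Big|\Gamma^{\rm aux}(\lambda)-\langle\lambda,y+\xi\rangle+\frac\alpha2\|\lambda\|^2\Big|\le\sum_i|\lambda_i|\Upsilon_i+o_P(R),$$
where $\Upsilon_i=\epsilon_n\big(1+\sqrt n|(LW\nu)_i|+\sqrt n|(Lg')_i|\big)$ is negligible. Define
$$\Gamma^\pm(\lambda)=\langle\lambda,y+\xi\rangle\pm\sum_i|\lambda_i|\Upsilon_i-\frac\alpha2\|\lambda\|^2 .$$
Maximizing each coordinate gives $2\alpha\max_{\mathcal I^q}\Gamma^\pm=\Sigma(\Upsilon^\pm)$ for vectors with $|\Upsilon_i^\pm|\le\Upsilon_i$. The maximizers satisfy $\alpha^2\|\lambda^\pm\|^2\le\Sigma(\Upsilon^\pm)$.

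For (a), work on the event $\Sigma(0)\le\alpha^2MR/8$. Then w.h.p. $\lambda^-$ lies in the ball, so the maximum of $\Gamma$ over the feasible part of the ball is $\Sigma(0)/(2\alpha)+o_P(R)$. On the feasible part of its boundary,
$$\Gamma^+(\lambda)=2\Gamma^+(\lambda/2)-\alpha MR/4\le-\alpha MR/8+o_P(R).$$
Thus w.h.p. $\Gamma<0$ there, and by concavity the global maximum is inside. Let $M\to\infty$.

For (b), scale $\lambda^-$ down to the ball if necessary. The resulting value of $\Gamma^-$ is at least $\min\{\Sigma(\Upsilon^-)/(2\alpha),\ \alpha MR/2\}$. Again let $M\to\infty$. ∎

Apply Lemma 5(a) to new rows, with $y=0$ and $R=q$. Given the first $m$ rows, the entries of $\xi$ are independent normal variables of variance $\|w^{(m)}\|^2/m=1+o_P(1)$. Also, $\Delta=\alpha k(C_{m+q}-C_m)$. With Lemma 1, this gives
$$X_{m+q}-X_m=q+o_P(q)\qquad(1\ll q\ll n),\tag{5}$$
$$I_m:=X_m-X_{m-1}=Z_m^2+o_P(1).\tag{6}$$
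Here $Z_m$ is the inner product of row $m$ of $A$ with $w^{(m-1)}/\|w^{(m-1)}\|$. Each row is independent of the preceding ones, so the $Z_m$ are exactly independent and standard normal.

### D. Passing to the random index

Estimates at deterministic indices need not hold at $m^*$, which has about $\sqrt n$ likely values. We use an independent scale factor to transfer them.

Put $\varrho^2=(\|c\|^2+\|e\|^2)/(2n)$. Let $\mathcal G$ be generated by $F$, $W$, $(c,e)/\varrho$ and any auxiliary variables independent of $(A,e)$. By homogeneity in (3),
$$X_m=Y+\tilde X_m\quad\text{for all }m,\qquad Y=2\alpha^2k\log\varrho,$$
where $\tilde X_m$ is $\mathcal G$-measurable and $Y$ is independent of $\mathcal G$. The density $f_n$ of $Y/\sqrt n$ converges uniformly to a nondegenerate normal density.

**Lemma 6.** *Let $\mathcal B_m\in\mathcal G$ satisfy $\mathbb P(\mathcal B_m)\to0$ along every deterministic sequence $m=\bar m+O(\sqrt n)$. Then $\mathbb P(\mathcal B_{m^*})\to0$.*

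*Proof.* Fix $M$ and let $\mathcal W=\{m:|m-\bar m|\le M\sqrt n\}$. We claim that
$$\sum_{m\in\mathcal W}|I_m-Z_m^2|=o_P(\sqrt n).\tag{7}$$
Since $I_m\ge0$, (6) gives $\mathbb E(Z_m^2-I_m)_+\to0$. This holds along every sequence, and hence uniformly on $\mathcal W$. Let $\Xi_+$ and $\Xi_-$ be the values of $(X_m-m+\bar m)/\sqrt n$ at the last index of $\mathcal W$ and just before its first index. Summing increments gives
$$\Xi_+-\Xi_-=n^{-1/2}\sum_{\mathcal W}|I_m-Z_m^2|+o_P(1).$$
By Lemma 1, $\Xi_+$ and $\Xi_-$ have the same limit law. The bounded variable $\arctan\Xi_+-\arctan\Xi_-$ thus has mean tending to zero and negative part tending to zero. It tends to zero in probability, and tightness gives (7).

The bound on $f_n$ gives $\mathbb P(m^*=m\mid\mathcal G)=O(I_m/\sqrt n)$. By (7) and the Cauchy–Schwarz inequality,
$$n^{-1/2}\sum_{\mathcal W}\mathbf 1_{\mathcal B_m}I_m\le n^{-1/2}\sum_{\mathcal W}\mathbf 1_{\mathcal B_m}Z_m^2+o_P(1)=o_P(1).$$
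Hence $\mathbb P(\mathcal B_{m^*},\,m^*\in\mathcal W)\to0$. Let $M\to\infty$ and use Lemma 1. ∎

*Proof of Theorem 1.* Let $\phi$ be a bounded Lipschitz function of finitely many coordinates. Write $\phi_m(y;I)$ for its value on the path that equals $y$ at time zero and has increment $I_{m+j}$ from time $j-1$ to time $j$. Then
$$\mathbb E\big[\phi((X_{m^*+j})_j)\mathbf 1_{m^*\in\mathcal W}\mid\mathcal G\big]=\frac1{\sqrt n}\sum_{m\in\mathcal W}\int_0^{I_m}\phi_m(y;I)\,f_n\Big(\frac{y-\tilde X_m}{\sqrt n}\Big)\,dy .$$
By (7) on a slightly larger window, we may replace $I$ by $Z^2$ in $\phi_m$ and in the upper limit, at cost $o_P(1)$. Also by (7), $\tilde X_m-\tilde X_{m'}=m-m'+o_P(\sqrt n)$ uniformly on $\mathcal W$.

Split $\mathcal W$ into blocks of length $\epsilon\sqrt n$. On each block the density factor is constant up to $O(\epsilon)+o_P(1)$. The integrals of $\phi_m$ form a stationary, finitely dependent sequence, so the law of large numbers applies on each block. Let $\epsilon\to0$ and compare with the case $\phi=1$. The conditional expectation equals
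$$\mathbb P(m^*\in\mathcal W\mid\mathcal G)\ \mathbb E\int_0^{Z_m^2}\phi_m(y;Z^2)\,dy+o_P(1).$$
The expected integral is $\mathbb E\phi(\Lambda)$. Letting $M\to\infty$ proves (a).

Increments of $X$ are $\mathcal G$-measurable, so Lemma 6 transfers (5) to $X_{m^*+j}-X_{m^*}$. Since $X_{m^*}=O_P(1)$ by (a), part (b) follows. ∎

## V. The Recovery Error Near the Threshold

We now apply the scaling law to arbitrary amplitudes. For deterministic $x$, $\sigma$ and $j$, define the increasing function
$$\mathcal F(\tau)=j+\sum_{i\in K}\psi(a_i/\tau)-\frac{\sigma^2}{\tau^2}.$$
With $j=m-\bar m$, the equation $\mathcal F(\tau)=0$ is the state evolution equation of [9] at threshold parameter $\alpha$. The next theorem shows that the correct choice near the threshold is $j=m-m^*$.

**Theorem 2 (Recovery Error).** *Suppose $\mathcal F(\tau_n)=0$, and that $R=|j|+\sigma^2/\tau_n^2$ satisfies $1\ll R\ll n$. Suppose the root is well conditioned, meaning that $\liminf|\mathcal F(s\tau_n)|/R>0$ for every fixed positive $s\ne1$. Then*
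$$\big\|\hat x^{(m^*+j)}-x-\tau_nw^{(m^*)}\big\|=o_P(\tau_n\sqrt n),\qquad \operatorname{err}_{m^*+j}=(1+o_P(1))\tau_n .$$

Thus the error direction is asymptotically the same for all such amplitudes, noise levels and offsets. The conditioning assumption is automatic when $j\ge0$. When $j<0$, it excludes the case where $\mathcal F$ is asymptotically flat next to its root.

For the proof, define the convex function
$$\Phi_m(\tau)=2\alpha\min\{\|x+v\|_1-\|x\|_1:\ A_{[m]}v=\sigma e_{[m]},\ \mathbf 1^Tv_K=-\alpha k\tau\}.$$
It is minimized at $\hat\tau=-\mathbf 1^T(\hat x^{(m)}-x)_K/(\alpha k)$.

**Lemma 7.** *Let $m$ be either a deterministic index $\bar m+o(n)$, or $m^*+j$ with deterministic $j=o(n)$. Suppose $1\le R=o(n)$, $X_m=O_P(R)$ and $\sigma^2=O(R)$. There are a standard Gaussian $g\in\mathbb R^k$, independent of $(X_l)_l$, and a variable $\Xi=O_P(\sqrt R)$ such that the following hold for every fixed $\tau>0$.*

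(a) *If $\sum_i\bar H(a_i/\tau')=O(R)$ for some $\tau'>\tau$, then*
$$\Phi_m(\tau)=\tau X_m+\tau\sum_{i\in K}H(\alpha+g_i-a_i/\tau)+\frac{\sigma^2}\tau+\Xi+o_P(R).$$
*If also $R\to\infty$, the sum may be replaced by $\sum_i\bar H(a_i/\tau)$.*

(b) *If $\sum_i\bar H(a_i/\tau')/R\to\infty$ for some $0<\tau'<\tau$, then $\Phi_m(\tau)/R\to\infty$ in probability.*

*Proof.* Put $\theta=\sigma/(\alpha\tau\sqrt k)=O(\sqrt{R/n})$, $d_\tau=\alpha\sqrt k(c+\theta e)$ and $y_i=\alpha-a_i/\tau$. Let $\Delta(d,y)$ be the increase in the minimum $\mathcal V_m(d)$ when $2\sum_i(y_i-(E\zeta)_i)_+$ is added to its objective. The identity $|a+v|-a=v+2(-v-a)_+$ gives
$$\Phi_m(\tau)=2\alpha\tau\,[\mathcal V_m(d_\tau)-\alpha k+\Delta(d_\tau,y)].\tag{8}$$
In Steps 1–3, $m$ is deterministic and the assumption on $X_m$ is not used.

*Step 1: the noise.* By duality, $\mathcal V_m$ is the support function of
$$\{z:F_{[m]}^Tz=0,\ \|W_{[m]}^Tz\|_\infty\le1\}.$$
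This set is independent of $(c,e)$, and w.h.p. it has radius $O(1)$ by (F4). Let $z^*$ and $z'$ be its maximizers for $c$ and $c+\theta e$. For either one, $(A_{[m]}^Tz)_K$ is constant with value $\langle z,c_{[m]}\rangle/\sqrt k=1+o_P(1)$. Lemma 2 for $\mathcal Q$ and (F4) give $\|z'-z^*\|=o_P(1)$. Lemma 3 then yields
$$\mathcal V_m(d_\tau)=\sqrt{1+\theta^2}\,\alpha kC_m+\frac\sigma\tau\langle z^*,e_{[m]}\rangle+o_P(R).\tag{9}$$
Set $\Xi=2\alpha\sigma\langle z^*,e_{[m]}\rangle=O_P(\sqrt R)$.

*Step 2: the Gaussian vector.* Let $\xi=-w^{(m)}_K-\alpha\mathbf 1$. Multiplying $F$ on the right by an orthogonal matrix preserves every $C_l$ and rotates $\xi$ within $\mathbf 1^\perp$. The direction of $\xi$ is therefore uniform and independent of $(X_l)_l$. With independent auxiliary variables $\chi_{k-1}$ and $Z$, put
$$g=\chi_{k-1}\,\xi/\|\xi\|+Z\mathbf 1/\sqrt k .$$
This vector has the required law and independence, also when evaluated at $m^*+j$. By Lemma 2, $\|\xi\|^2=k+o_P(n)$, so $\xi-g$ is negligible.

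Replace $c$ by the standard Gaussian vector $\tilde c=(c+\theta e)/\sqrt{1+\theta^2}$, and let $\tilde w,\tilde\xi$ be the resulting versions of $w^{(m)},\xi$. We have $\|A_{[m]}\tilde w\|=O_P(\theta n)$, so w.h.p. $\tilde w\in\mathcal P$. Thus $\|\tilde\xi-\xi\|=o_P(\sqrt n)$. The law of this difference is rotation invariant in $\mathbf 1^\perp$, so the difference is negligible. Hence $\tilde\xi-g$ is negligible.

*Step 3: the penalty.* Put $v_i=a_i/\tau$. Consider perturbations with $|\Upsilon_i|\le\epsilon_n(1+v_i+\Theta_i)$, where $\Theta_i$ is as in Definition 1.

Under assumption (a), put $r=(\tau/\tau')^2<1$. The function $H$ is $4\alpha$-Lipschitz and vanishes on the negative axis. Therefore
$$|H(y_i+g_i+\Upsilon_i)-H(y_i+g_i)|\le4\alpha|\Upsilon_i|\,e^{v_i(\alpha-v_i+g_i+|\Upsilon_i|)} .$$
Apply Hölder's inequality with an exponent $l\in(1,2-r)$ on $e^{v_ig_i}$. The expectation is at most
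$$O(\epsilon_n)(1+v_i)\exp\{\alpha v_i-(1-l/2-o(1))v_i^2\}=O(\epsilon_n)e^{-rv_i^2/2}.$$
By (1), these bounds sum to $o(R)$. Also by (1), $\sum_iH(y_i+g_i)$ has mean and variance $O(R)$.

Under assumption (b), choose $1<r'<\tau/\tau'$. By (1), the number of indices with $g_i\ge r'v_i$ has mean $\omega_n\gg R$, and by independence it equals $(1+o_P(1))\omega_n$. For some constant $c_3>0$, the expected number of indices with $|\Upsilon_i|>\alpha/2+(r'-1)v_i$ is at most
$$2\sum_i\exp\{-c_3(1+v_i)^2/\epsilon_n^2\}=o(\omega_n).$$
Each remaining index with $g_i\ge r'v_i$ contributes at least $H(\alpha/2)$. The perturbed sum, divided by $R$, tends to infinity.

These estimates verify the hypotheses of Lemma 5 for support entries, with column $\tilde c$ and vectors $y_i^\pm=y_i\pm\epsilon_n(1+v_i)$. The function $\Delta(d,y)$ is nondecreasing in $y$, and $\Delta(sd,y)=s\Delta(d,y/s)$. Sandwiching between $y^-$ and $y^+$ gives, under (a),
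$$2\alpha\Delta(sd_\tau,y)=\sum_iH(y_i+g_i)+o_P(R)\tag{10}$$
uniformly over $|s-1|\le\epsilon_n$, for any $\epsilon_n\to0$. Under (b), $\Delta(sd_\tau,y)/R\to\infty$ with the same uniformity.

*Step 4: the random index.* The remainder in (9) and the variable $\Xi$ are homogeneous in $(c,e)$, while $g$ is invariant under scaling this pair. Thus (9), (10), the divergence under (b) and the bound on $\Xi$ hold uniformly with $(c,e)$ replaced by $s(c,e)/\varrho$, for $|s-1|\le n^{-1/3}$. These uniform statements are $\mathcal G$-measurable. Lemma 6 transfers them to $m^*+j$, where w.h.p. we may take $s=\varrho$.

Finally, $X_m=O_P(R)$ and $R=o(n)$ imply
$$2\alpha^2k\big(\sqrt{1+\theta^2}\,C_m-1\big)=X_m+\sigma^2/\tau^2+o_P(R).$$
Substitution in (8) proves the lemma. ∎

It remains to pass from $\hat\tau$ to the error. Suppose that Lemma 7(a) applies at some $\tau$, and that $\hat\tau$ is positive and bounded away from zero and infinity in probability. The vector $w=(\hat x^{(m)}-x)/\hat\tau$ satisfies
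$$\|A_{[m]}w\|=O_P(\sqrt{Rn}),\qquad\|w_{\overline K}\|_1-\alpha k\le\frac{\Phi_m(\hat\tau)}{2\alpha\hat\tau}\le O_P(R).$$
Apply Lemma 2 at a deterministic index $\bar m-o(n)$ that is w.h.p. below both $m$ and $m^*$. Its set $\mathcal P$ contains $w$ and $w^{(m^*)}$, so
$$\|\hat x^{(m)}-x-\hat\tau w^{(m^*)}\|=o_P(\hat\tau\sqrt n),\qquad\operatorname{err}_m=(1+o_P(1))\hat\tau .\tag{11}$$
When $\sigma=0$, no bound on $\hat\tau$ is needed. Indeed $\Phi_m(\hat\tau)\le0$, so either $\hat x^{(m)}=x$, or $\hat\tau>0$ and $w\in\mathcal P$.

*Proof of Theorem 2.* Rescale $x$ and $\sigma$ so that $\tau_n=1$. Then $\sigma^2\le R$ and $\sum_i\bar H(a_i)\le\sum_i\psi(a_i)\le R$. By Theorem 1, $X_{m^*+j}=j+o_P(R)$. The convex functions
$$\varphi_n(\tau)=\frac1R\Big[\tau j+\tau\sum_i\bar H(a_i/\tau)+\frac{\sigma^2}\tau\Big]$$
have derivative $\mathcal F/R$. The sum is monotone in $\tau$. By Helly's selection theorem, every subsequence has a further subsequence on which $\varphi_n$ converges pointwise to a function $\varphi$ that is finite below some $\tau_\infty\in[1,\infty]$ and infinite above it.

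Lemma 7 gives $\Phi_{m^*+j}(\tau)/R\to\varphi(\tau)$ in probability for every $\tau\ne\tau_\infty$. By the conditioning assumption, $\varphi$ is strictly decreasing on $(0,1)$ and strictly increasing on $(1,\tau_\infty)$. Convexity forces $\hat\tau\to1$, including when $\tau_\infty=1$. Now use (11). ∎

## VI. Critical Exponents and the Transition Window

Assume now that the amplitudes are i.i.d., with a fixed law satisfying
$$\mathbb P(a_i\le v)\sim\kappa v^\gamma\quad(v\downarrow0),\qquad\kappa,\gamma>0.\tag{12}$$
For the densities considered in [1], whose first nonzero derivative at the origin has order $t$, we have $\gamma=t+1$. Put
$$J=2\kappa\int_0^\infty v^{\gamma+1}\,\mathbb P(|v+Z|\le\alpha)\,dv .$$

**Theorem 3 (Critical Exponents and Window Law).** *Assume (12).*

(a) *If $\sigma=0$ and $1\ll D\ll n$, then $\operatorname{err}_{m^*-D}=(1+o_P(1))\big(D/(Jk)\big)^{1/\gamma}$.*

(b) *If $n^{-1/\gamma}\ll\sigma\ll\sqrt n$, then $\operatorname{err}_{m^*}=(1+o_P(1))\big(\sigma^2/(Jk)\big)^{1/(\gamma+2)}$.*

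(c) *Let $m$ be deterministic with $(m-\bar m)/\sqrt n\to\ell\in\mathbb R$, and put $\tau_0=(\sqrt n/(Jk))^{1/\gamma}$. Suppose either that $\sigma=0$ and $s=0$, or that $\sigma^2/(\sqrt n\,\tau_0^2)\to s\in(0,\infty)$. Then $\operatorname{err}_m/\tau_0\Rightarrow T$, where $T$ is the largest nonnegative root of*
$$T^{\gamma+2}+G\,T^2=s,\qquad G\sim N(\ell,\varsigma^2).$$
*In the noiseless case, $T=(-G)_+^{1/\gamma}$.*

*Proof.* Integration by parts and dominated convergence give $\mathbb E\psi(a_i/\tau)\sim J\tau^\gamma$ as $\tau\to0$. Integrating in $\tau$ gives $\mathbb E\bar H(a_i/\tau)\sim J\tau^\gamma/(\gamma+1)$.

In (a) and (b), let $\tau_0$ be the claimed error. In all three cases put $R=Jk\tau_0^\gamma$, so that $1\ll R\ll n$, and measure amplitudes and noise in units of $\tau_0$. Since $\bar H$ is bounded on $[0,\infty)$, Chebyshev's inequality gives
$$R^{-1}\sum_i\bar H(a_i/\tau)\to\tau^\gamma/(\gamma+1)\quad\text{in probability.}$$
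Lemma 7 holds for every deterministic sequence of amplitudes satisfying its hypotheses, so we may apply it conditionally on the amplitudes. By Theorem 1 and Lemma 1, in finite-dimensional distributions,
$$\frac{\Phi_m(\tau)}R\Rightarrow G\tau+\frac{\tau^{\gamma+1}}{\gamma+1}+\frac s\tau .$$
Here $(G,s)=(-1,0)$ in (a) and $(G,s)=(0,1)$ in (b). The limit has a unique minimizer, over $[0,\infty)$ if $s=0$ and over $(0,\infty)$ otherwise. For convex functions, this convergence implies convergence in law of the minimizers. Differentiate the limit and apply (11). ∎

## VII. The Last Measurements Before Perfect Recovery

Within a bounded number of measurements of $m^*$, the sum in Lemma 7 need not concentrate. Let $(P_i)$ be a Poisson process on $(0,\infty)$ with mean $v^\gamma$ on $(0,v]$, and let $(Z_i')$ be independent standard normal marks. Take both independent of $\Lambda$, and put
$$\vartheta(v,a)=H(v-a)+aH'(v-a).$$

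**Theorem 4 (Onset of the Error).**

(a) *Assume (12), fix $j\in\mathbb Z$, and put $\tau_0=(\kappa k)^{-1/\gamma}$. Suppose either that $\sigma=0$, $s=0$ and $j<0$, or that $\sigma^2/\tau_0^2\to s\in(0,\infty)$. Then $\operatorname{err}_{m^*+j}/\tau_0\Rightarrow T$, the almost surely unique positive solution of*
$$\Lambda_j+\sum_i\vartheta(\alpha+Z_i',\,P_i/T)=\frac s{T^2}.\tag{13}$$

(b) *If all amplitudes equal one and $\sigma=0$, then for every deterministic $1\le D=o(n)$,*
$$\operatorname{err}_{m^*-D}^2=\frac{1+o_P(1)}{2\log(n/D)} .$$

(c) *For arbitrary deterministic amplitudes, fixed $j\ge0$ and $0<\sigma=o(\min_ia_i/\sqrt{\log n})$,*
$$\operatorname{err}_{m^*+j}^2/\sigma^2\Rightarrow1/\Lambda_j .$$

*Proof.* (a) Use units of $\tau_0$ and take $R=1$. The points $(a_i,g_i)$ converge to the marked Poisson process. By (1) and (12), $\sum_i\bar H(a_i/\tau)=O_P(1)$ for every $\tau$. The expected contribution of amplitudes above $M$ tends to zero as $M\to\infty$, uniformly in $n$. Lemma 7, Theorem 1 and the independence of $g$ from $(X_l)_l$ give
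$$\Phi_{m^*+j}(\tau)-\Xi\Rightarrow\tau\Lambda_j+\tau\sum_iH(\alpha+Z_i'-P_i/\tau)+\frac s\tau$$
in finite-dimensional distributions. Setting the derivative of the limit to zero gives (13).

The sum in (13) has finitely many nonzero terms on bounded ranges of $T$. It is continuous and nondecreasing, vanishes near zero, and tends to infinity. If $s>0$, the root is therefore unique. If $s=0$, uniqueness can fail only when $-\Lambda_j$ equals one of the countably many levels on which the sum is constant. This has probability zero, because $\Lambda_j$ is independent of the sum and has a density. Convexity and (11) finish the proof.

(b) Take $R=D$ and $\tau_0=(2\log(n/D))^{-1/2}$. By (1), $k\bar H(1/(\tau\tau_0))/D$ tends to zero for $\tau<1$ and to infinity for $\tau>1$. In units of $\tau_0$, Lemma 7 gives
$$\Phi_{m^*-D}(\tau)/D=\tau X_{m^*-D}/D+o_P(1)\qquad(\tau<1),$$
and $\Phi_{m^*-D}(\tau)/D\to\infty$ for $\tau>1$. By Theorem 1, $X_{m^*-D}/D$ is negative, tight and bounded away from zero in probability. Convexity gives $\hat\tau\to1$, and (11) applies.

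(c) Use units of $\sigma$ and take $R=1$. By (1), $\sum_i\bar H(a_i/\tau)\to0$ for every $\tau$. Hence $\Phi_{m^*+j}(\tau)-\Xi\Rightarrow\tau\Lambda_j+1/\tau$, whose minimizer is $\Lambda_j^{-1/2}$. Apply (11). ∎

The amplitudes have no influence on the moment at which $\ell_1$ minimization succeeds, but they determine its error one measurement earlier. At that point the normalized error is of order $n^{-1/(t+1)}$ for the densities of [1], and of order $(\log n)^{-1/2}$ for signals of constant modulus.
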